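\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathrm{E}}
\begin{document}

\title{\textbf{\Large A characterization of Cauchy families\\
by closure under one non-affine map}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consider a density on $\R^n$ which has a moment of some positive order and whose derivatives up to some order $m>n/2$ are finite measures.
We prove that if a single non-affine Borel map sends its location-scale family into itself, then the density is an affine image of the conformal Cauchy density.
The map is not assumed to be injective or continuous.
For $n\ge2$ it turns out to be a M\"obius transformation in suitable affine coordinates.
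For injective maps, both conditions on the density can be dropped.
The Cauchy families on $\R^p$ and $\C^p$, $p\ge2$, are characterized in the same way among elliptical families whose one-dimensional marginal satisfies the two conditions.
They are so characterized among all affine families with a density if the map is injective on a set of positive measure.
\end{abstract}

\section{Introduction}

A Cauchy family is generated from one distribution by affine maps, and yet it is closed under maps which are not affine.
Two kinds of theorems describe how exceptional this is.

In the first kind the maps are given and the distribution is unknown.
\citet{kni} characterized the Cauchy family on the line by closure under the real M\"obius group.
The projective group of $\R^p$ was treated by \citet{km} and \citet{ds87}, and that of $\C^p$ by \citet{kat}.
\citet{ds88} treated the M\"obius group of $\R^n$ and obtained the conformal Cauchy distribution
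$$
\gamma_n(dx)=C_n(1+|x|^2)^{-n}dx .
$$
\citet{has}, which we cite from memory, extended Knight's theorem to certain rational functions.

In the second kind the distribution is given and the map is unknown.
Following examples of \citet{pit}, \citet{let77} proved that the measurable maps preserving the univariate Cauchy family are, up to sign, the boundary functions of inner functions.
These are the holomorphic self-maps of the upper half-plane with real boundary values almost everywhere.
Their boundary functions include $x-1/x$ and $\tan x$, and also functions which are essentially unbounded on every interval.
\citet{let86} proved that for $n\ge2$ only M\"obius transformations preserve the family of $\gamma_n$.

Here neither the distribution nor the map is given.
We show that, among densities on $\R^n$ satisfying a moment condition and a smoothness condition, the affine images of $\gamma_n$ are the only ones whose location-scale family is preserved by a non-affine Borel map.
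We then obtain corresponding characterizations of the Cauchy families on $\R^p$ and $\C^p$, $p\ge2$.
They hold for arbitrary Borel maps when the family is elliptical and its marginal satisfies those conditions, and for arbitrary densities when the map is injective on a set of positive measure.
In these settings the M\"obius or projective form of the map is thus a conclusion of the characterization.

The main difficulty lies in the non-injective maps.
They generate no group, so there is no isotropy subgroup to work with, and Letac's examples show that they cannot be assumed smooth.
We iterate the map until it has lost almost all information about the parameter.
This is shown to force a second-order differential equation on the family, and the equation then determines the map.

Section 2 introduces the semigroup of iterates.
Section 3 contains the two theorems and their proofs.
Section 4 applies them to some familiar families and records what is not settled.

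\section{A semigroup of transformations}

Let $X$ have distribution $\mu$ and density $\rho$ on $\R^n$, and write $f\cdot\mu$ for the distribution of $f(X)$.
We call $\mu$ \emph{regular} if
\begin{enumerate}
\item[(R1)] $\E|X|^\eta<\infty$ for some $\eta\in(0,1)$, and
\item[(R2)] for some integer $m>n/2$, the distributional derivatives of $\rho$ of order at most $m$ are finite measures.
\end{enumerate}
On the line, (R2) says that $\rho$ has bounded variation.
We do not assume that $\rho$ is positive or symmetric.

Identify $\theta=(a,b)\in\Theta=(0,\infty)\times\R^n$ with the map $x\mapsto ax+b$.
Then $\Theta$ is a group with identity $e=(1,0)$.
The \emph{location-scale family} of $\mu$ consists of the measures $\mu_\theta=\theta\cdot\mu$, whose densities we denote by $\rho_\theta$.
For a bounded Borel function $T$, put
$$
u_T(\theta)=\int T\,d\mu_\theta=\E\,T(aX+b).
$$
Then $u_T(\tau\theta)=u_{T\circ\tau}(\theta)$ for $\tau\in\Theta$.
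By continuity of translation in $L^1_{\rm loc}$, for each $\sigma\in\Theta$,
\begin{equation}
u_T((a,b)\sigma)\longrightarrow T(b)\quad\mbox{in }L^1_{\rm loc}(db)\mbox{ as }a\to0. \label{eq:approx}
\end{equation}
In particular, $u_T=0$ implies $T=0$ a.e.
Hence the $\rho_\theta$ span a dense subspace of $L^1$, and a set which is null for every $\mu_\theta$ is Lebesgue null.

\begin{lem}\label{lem:basic}
{\rm(i)} The function $d(\theta,\theta')=\frac12\|\rho_\theta-\rho_{\theta'}\|_1$ is a left-invariant metric inducing the usual topology of $\Theta$.
Its closed balls of radius less than one are compact.

{\rm(ii)} If $\mu_{\theta_k}$ converges weakly to a probability measure, then $\theta_k$ converges to some $(a,b)$ with $a\ge0$, and the limit is the distribution of $aX+b$.

{\rm(iii)} Let $K$ be a Markov kernel with $\int K(x,\cdot)\mu_\theta(dx)=\mu_{\Phi(\theta)}$ for all $\theta$, and let $\sigma\in\Theta$.
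There is a sequence $a_j\to0$ such that, for almost every $b$, both $\mu_{\Phi(a_j,b)}$ and $\mu_{\Phi((a_j,b)\sigma)}$ converge weakly to $K(b,\cdot)$.
\end{lem}

\begin{proof}
The function $d$ is continuous and left-invariant.
Since $\mu$ has a density, $d(e,\theta)\to1$ as $\theta$ leaves compact sets.
The isotropy subgroup of $\mu$ in $\Theta$ is therefore compact, hence trivial, and (i) follows.
In (ii), tightness makes $\theta_k$ bounded in $\R^{n+1}$, and distinct limit points would give distinct limits.
For (iii), apply (\ref{eq:approx}) to $T(x)=\int\phi(y)K(x,dy)$, with $\phi$ in a countable dense subset of $C_0(\R^n)$, and take a diagonal subsequence.
\end{proof}

A Borel map $f$ \emph{preserves} a family if it sends each member to a member.
For the location-scale family this means that
$$
f\cdot\mu_\theta=\mu_{F(\theta)},\qquad\mbox{or equivalently}\qquad u_T\circ F=u_{T\circ f},
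$$
for a unique map $F:\Theta\to\Theta$, which we say is induced by $f$.
By Lemma \ref{lem:basic}, there is a sequence $a_j\to0$ such that
\begin{equation}
F(a_j,b)\longrightarrow(0,f(b))\quad\mbox{for almost every }b. \label{eq:boundary}
\end{equation}
Let $\mathcal S$ be the semigroup generated by $F$ and the left translations of $\Theta$.
Every element of $\mathcal S$ is induced by a Borel map.
It therefore does not increase $d$, and it satisfies a relation of the form (\ref{eq:boundary}).

If $\ell(x)=Ax+x_0$ is invertible, we may replace $X$ by $\ell^{-1}(X)$ and $f$ by $\ell^{-1}f\ell$ without affecting any hypothesis.
The parameter then undergoes the change of coordinates
\begin{equation}
(a,b)\longmapsto\bigl(a,\,A^{-1}\{b+(a-1)x_0\}\bigr). \label{eq:change}
\end{equation}

\section{Main results and their proofs}

A M\"obius transformation of $\R^n\cup\{\infty\}$ is a composition of similarities and inversions.
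We call a map \emph{non-affine} if it is not almost everywhere equal to a real affine map.

\begin{thm}\label{thm:one}
Let $\mu$ be a regular distribution on $\R^n$.
Its location-scale family is preserved by some non-affine Borel map $f$ if and only if $\mu=\ell\cdot\gamma_n$ for an invertible affine map $\ell$.
For every such $f$, the following hold almost everywhere.
If $n\ge2$, then $\ell^{-1}f\ell$ is a M\"obius transformation.
If $n=1$, then $f$ or $-f$ is the boundary function of an inner function.

If only injective maps are considered, the same statements hold for every $\mu$ with a density.
\end{thm}

For the second theorem let $\K=\R$ or $\C$.
The \emph{affine family} of a distribution on $\K^p$ consists of the distributions of $AX+b$ with $A\in\mathrm{GL}(p,\K)$ and $b\in\K^p$.
The Cauchy family on $\K^p$ is the affine family of the density proportional to $(1+|x|^2)^{-(p+1)/2}$ if $\K=\R$, and to $(1+|x|^2)^{-(p+1)}$ if $\K=\C$.
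A \emph{projective map} is a map $x\mapsto(Ax+b)/(cx+c_0)$ whose coefficient matrix lies in $\mathrm{GL}(p+1,\K)$.

\begin{thm}\label{thm:two}
Let $p\ge2$, let $\mu$ have a density on $\K^p$, and let $f$ be a Borel map preserving its affine family.
Assume one of the following:
\begin{enumerate}
\item[{\rm(a)}] $\mu$ is invariant under the orthogonal group $(\K=\R)$ or the unitary group $(\K=\C)$, and its first marginal is regular on $\R$ or $\R^2$, respectively;
\item[{\rm(b)}] $f$ is injective on some Borel set of positive measure.
\end{enumerate}
Then $f$ or its complex conjugate is almost everywhere equal to a projective map.
If $f$ is non-affine, then $\mu$ belongs to the Cauchy family on $\K^p$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:one}]
\noindent [Existence]
Give $\Theta$ the hyperbolic metric $(da^2+|db|^2)/a^2$.
Its isometries are the Poincar\'e extensions of the M\"obius transformations.
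Under stereographic projection, those which fix $e$ form the orthogonal group of the sphere $S^n$, and $\gamma_n$ is the uniform distribution.
For a M\"obius transformation $M$ we can write $M\theta=\theta'k$, where $\theta'\in\Theta$ and $k$ fixes $e$.
Hence $M\cdot(\theta\cdot\gamma_n)=\theta'\cdot\gamma_n$.

\medskip
\noindent [The isometric case]
From now on, $\mu$ has a density and $f$ preserves its location-scale family.
Regularity is assumed only where it is stated.

\begin{lem}\label{lem:iso}
Suppose that $F$ preserves $d$.
Then, after a change of coordinates {\rm(\ref{eq:change})}, $f$ is almost everywhere a M\"obius transformation, and $\mu=\gamma_n$ if $f$ is non-affine.
\end{lem}

\begin{proof}
The image of $F$ is open by invariance of domain, and closed because $d$ is complete.
Thus $F$ is a bijective isometry.
We use Proposition 2.4 of \citet{kiv}: if a left-invariant distance on a connected Lie group induces the manifold topology, then there is a left-invariant Riemannian metric preserved by all its bijective isometries.

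On $\Theta$ such a Riemannian metric has the form $a^{-2}B(da,db)$, where $B$ is a positive definite quadratic form.
By completing the square, (\ref{eq:change}) turns it into a multiple of the hyperbolic metric.
So $F$ is the extension of a M\"obius transformation $M$, and $f=M$ a.e.\ by (\ref{eq:boundary}).

The M\"obius transformations $g$ satisfying $g\cdot\mu_\theta=\mu_{g(\theta)}$ for all $\theta$ form a group containing $\Theta$ and $M$.
If $M(\infty)\ne\infty$, this group has an element exchanging $0$ and $\infty$.
The translations and their conjugates by that element generate the identity component of the M\"obius group.
Hence $\mu$ is invariant under the rotations of $S^n$, and $\mu=\gamma_n$.
\end{proof}

A Borel map which is injective outside a null set preserves the total variation distance between densities.
Lemma \ref{lem:iso} therefore proves the last assertion of the theorem.

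\medskip
\noindent [Loss of information]
We next show that if $F$ shortens any distance, then suitable iterates collapse the whole family.

\begin{lem}\label{lem:collapse}
Either $F$ preserves $d$, or there are $F_k\in\mathcal S$ converging locally uniformly to the constant $e$.
\end{lem}

\begin{proof}
Let $H(\theta,\theta')=\int(\rho_\theta^{1/2}-\rho_{\theta'}^{1/2})^2dx$.
Applying a Borel map $h$ to two distributions does not increase their Hellinger distance.
If the distance between $\mu$ and $\mu_s$ is unchanged, then $\rho_s/\rho$ is $\mu$-a.e.\ a Borel function of $h$.
Both facts follow from the conditional Jensen inequality for the strictly concave function $\{r(1-r)\}^{1/2}$ of $r=\rho_s/(\rho+\rho_s)$.

Fix a probability measure $w$ of full support on $\Theta$, and put
$$
J(\Psi)=\iint H(\Psi(\theta),\Psi(\theta'))\,w(d\theta)\,w(d\theta').
$$
Choose $F_k\in\mathcal S$ with $J(F_k)\to\inf_{\mathcal S}J$.
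After left translations we have $F_k(e)=e$.
Any $\theta$ can be joined to $e$ by finitely many steps of $d$-length at most $1/2$, so $F_k(\theta)$ stays in a compact set.
By the Arzel\`a--Ascoli theorem we may assume that $F_k\to\Phi$ locally uniformly.
For $\Psi\in\mathcal S$ we have $J(\Psi\Phi)=\lim J(\Psi F_k)\ge J(\Phi)$.
The integrands are continuous and satisfy the opposite inequality, so
\begin{equation}
H(\Psi(s),\Psi(s'))=H(s,s'),\qquad s,s'\in\Phi(\Theta),\ \Psi\in\mathcal S. \label{eq:minimal}
\end{equation}
Suppose that $\Phi$ takes a value $\sigma\ne e$.
We show that $F$ preserves $d$.

We first show that $\Phi$ is induced by a Borel map.
Taking $\Psi=F_k\tau$ in (\ref{eq:minimal}) and passing to the limit gives
\begin{equation}
H(\Phi(\tau),\Phi(\tau\sigma))=H(e,\sigma)>0,\qquad\tau\in\Theta. \label{eq:apart}
\end{equation}
Let $f_k$ induce $F_k$.
By weak$^*$ compactness, there are a subsequence and a sub-Markov kernel $K$ such that $\phi\circ f_k\to\int\phi(y)K(\cdot,dy)$ weak$^*$ in $L^\infty$ for every $\phi\in C_0(\R^n)$.
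Then $\int K(x,\cdot)\mu_\theta(dx)=\mu_{\Phi(\theta)}$ for all $\theta$, so $K(x,\cdot)$ has mass one a.e.
By Lemma \ref{lem:basic}(ii) and (iii), for almost every $b$ the sequences $\Phi(a_j,b)$ and $\Phi((a_j,b)\sigma)$ have a common limit, which determines $K(b,\cdot)$.
By (\ref{eq:apart}), this limit is not in $\Theta$.
Hence $K(b,\cdot)$ is a point mass, at $h(b)$ say, and $h$ induces $\Phi$.

Let $B$ be a Borel set.
Since $h\cdot\mu=\mu$, the map $h$ sends the density $1_{h^{-1}(B)}\rho$ to $1_B\rho$.
The former is an $L^1$-limit of linear combinations of the $\rho_\theta$.
The latter is thus an $L^1$-limit of linear combinations of the $\rho_s$ with $s\in\Phi(\Theta)$.
So $1_B$ belongs to the closed span of the ratios $\rho_s/\rho$ in $L^1(\mu)$.
By (\ref{eq:minimal}) with $\Psi=F\tau$, each ratio is $\mu$-a.e.\ a function of $f\circ\tau$, and hence so is $1_B$.

Consequently, for every $\tau$, each Borel set agrees a.e.\ on $\tau(\{\rho>0\})$ with a set of the form $f^{-1}(B')$.
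By the Lebesgue density theorem there are $\tau_k$ for which the indicator of $\tau_k(\{\rho>0\})$ tends to one locally in measure.
Applying this to the set $\{\rho_\theta>\rho_{\theta'}\}$, we obtain sets $B_k'$ with
$$
d(F(\theta),F(\theta'))\ge(\mu_\theta-\mu_{\theta'})(f^{-1}(B_k'))\longrightarrow d(\theta,\theta').
$$
Thus $F$ preserves $d$.
\end{proof}

\noindent [A differential equation]
The maps $F_k$ are almost constant on large sets, but by (\ref{eq:boundary}) each of them escapes to the boundary at small scales.
The next estimate restricts how this can happen.
It is the only place where (R1) and (R2) are used directly.

\begin{lem}\label{lem:estimate}
Let $\mu$ be regular, and let $Q$ be a $C^2$ function with positive definite Hessian on a closed ball $D\subset\R^{n+1}$.
Let $T:\R^n\to\R^{n+1}$ and $S:\R^n\to\R$ be bounded Borel functions, and put $g=u_T$.
Suppose that $g\in D$ and $u_S=Q(g)$ on the box $\{1\le a\le R,\ |b|\le R\}$.
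Then
$$
|g(a,0)-g(1,0)|\le CR^{-\kappa},\qquad1\le a\le2,
$$
where $C$ and $\kappa>0$ depend only on $\mu$, $Q$ and bounds for $|T|$ and $|S|$.
\end{lem}

\begin{proof}
We may assume that $R$ is large.
The operators $P_tv(b)=\E\,v(b+tX)$ commute, and $g(t,\cdot)=P_tT$.
Fix $a\in[1,2]$ and put
$$
v=g(a,\cdot),\qquad z(t,b)=P_tv(b),\qquad V(t,b)=\E|v(b+tX)-z(t,b)|^2 .
$$
The aim is to show that $V(t,b)$ is much smaller than $t^{-n}$ for a suitable large $t$.

\emph{Step 1.}
Let $2\le t\le R$, $|b|\le R/2$ and $c=g(t,b)$.
The function
$$
G=u_S-Q(c)-\nabla Q(c)\cdot(g-c)
$$
has the form $u_{S'}$ with $|S'|\le C$.
Since $P_a$ and $P_t$ commute,
$$
\E\,G(a,b+tX)=\E\,G(t,b+aX).
$$
On the box, $G$ lies between two fixed positive multiples of $|g-c|^2$.
By (R1), each of the two random points is outside the box with probability at most $C(t/R)^\eta$.
Therefore
\begin{equation}
V(t,b)\le C\,\E|g(t,b+aX)-g(t,b)|^2+C(t/R)^\eta. \label{eq:step1}
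\end{equation}

\emph{Step 2.}
We replace $g$ by $z$ on the right of (\ref{eq:step1}).
Fix an integer $j\ge m/\eta$, and write $\delta_xv=v-v(\cdot+x)$.
By (R2), the norm of $\delta_{x_1}\cdots\delta_{x_j}P_t$ on bounded functions is at most $Ct^{-m}\prod_{i\in I}|x_i|$ for every set $I$ of $m$ indices.
The geometric mean of these bounds is $Ct^{-m}\prod_{i=1}^j|x_i|^{m/j}$.
Take the $x_i$ to be independent copies of $aX$ and use (R1).
This gives $\|(1-P_a)^jP_t\|\le Ct^{-m}$.
From the identity $1=\sum_{i<j}(1-P_a)^iP_a+(1-P_a)^j$ we obtain
$$
g(t,\cdot)=\sum_{i=0}^{j-1}(1-P_a)^iz(t,\cdot)+O(t^{-m}).
$$
The operator on the right is a fixed polynomial in $P_a$ whose coefficients sum to one.
If $Y_i$ denotes a sum of $i$ independent copies of $aX$, then (\ref{eq:step1}) yields
\begin{equation}
V(t,b)\le C\sum_{i=1}^j\E|z(t,b+Y_i)-z(t,b)|^2+Ct^{-2m}+C(t/R)^\eta. \label{eq:step2}
\end{equation}

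\emph{Step 3.}
Apply the Cauchy--Schwarz inequality to
$z(\theta')-z(\theta)=\int\{v-z(\theta)\}(\rho_{\theta'}-\rho_\theta)dx$.
It gives
$$
|z(\theta')-z(\theta)|^2\le2d(\theta,\theta')\{V(\theta)+V(\theta')+|z(\theta')-z(\theta)|^2\},
$$
and so
\begin{equation}
|z(\theta')-z(\theta)|^2\le4d(\theta,\theta')\{V(\theta)+V(\theta')\}\quad\mbox{if }d(\theta,\theta')\le1/4. \label{eq:two}
\end{equation}
By (R2), $d((t,b),(t,b+y))\le C|y|/t$, so (\ref{eq:two}) applies directly when $|y|/t$ is small.
Otherwise, join the two points by the polygonal path through $(t+|y|,b)$ and $(t+|y|,b+y)$.
This path can be divided into at most $C\log(2+|y|/t)$ steps of $d$-length at most $1/4$.
In both cases
\begin{equation}
|z(t,b+y)-z(t,b)|^2\le C(|y|/t)^\eta\sup_{t\le t'\le t+|y|,\ |b'-b|\le|y|}V(t',b'). \label{eq:step3}
\end{equation}

\emph{Step 4.}
For $s\ge2$, put $\Lambda=s^{2m/\eta}$ and
$$
V^*(r)=\sup\{V(t,b)\,;\,s\le t\le r,\ |b|\le r\}.
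$$
Let $s\le r\le R/\Lambda$.
In (\ref{eq:step2}), use (\ref{eq:step3}) on the event $|Y_i|\le\Lambda r/2$.
The complementary event has probability at most $C\Lambda^{-\eta}=Cs^{-2m}$, and $z$ is bounded.
Hence
$$
V^*(r)\le Cs^{-\eta}V^*(\Lambda r)+Cs^{-2m}.
$$
Choose $c_0$ with $\Pr(|X|\le c_0)>0$.
Put $r_0=(c_0+1)s$ and $q=\lceil2m/\eta\rceil$, and determine $s$ by $R=r_0\Lambda^q$.
Then $s$ is a constant multiple of a positive power of $R$, and does not depend on $a$.
Since $V^*$ is bounded, $q$ iterations give $V^*(r_0)\le Cs^{-2m}$.

\emph{Step 5.}
For $|b|\le r_0$, a bounded number of applications of (\ref{eq:two}) at the scale $s$ gives $|z(s,b)-z(s,0)|^2\le Cs^{-2m}$.
So $\E|v(b+sX)-z(s,0)|^2\le Cs^{-2m}$.
Integrating over $|b|\le r_0$ and keeping only the event $|X|\le c_0$, we find
$$
\int_{|y|\le1}|v(y)-z(s,0)|^2dy\le Cs^{n-2m}\le Cs^{-1}.
$$
By (R2), $g(t,\cdot)$ has Lipschitz constant at most $C/t$.
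In particular $v$ is bounded and Lipschitz, and so $|v(0)-z(s,0)|\le Cs^{-1/(n+2)}$.
Moreover, $z(s,0)=\E\,g(s,aX)$ differs from $g(s,0)$ by at most $C\,\E\min(1,|X|/s)\le Cs^{-\eta}$.
Thus $|g(a,0)-g(s,0)|\le CR^{-\kappa}$ for all $a\in[1,2]$, and the lemma follows.
\end{proof}

Write $\partial_0=\partial/\partial a$ and $\partial_i=\partial/\partial b_i$.
For a constant positive semidefinite matrix $N$ and a constant real vector $c$, call
\begin{equation}
L=\sum_{i,j=0}^nN_{ij}\partial_i\partial_j+\frac1a\sum_{i=0}^nc_i\partial_i \label{eq:L}
\end{equation}
\emph{admissible} if it annihilates the smooth functions $u_\phi$, $\phi\in C_c^\infty(\R^n)$.
It suffices to check this at one point, because $a^2L$ is left-invariant.

The differentials $du_\phi(e)$ span the cotangent space.
Indeed, otherwise a non-zero left-invariant vector field would annihilate every $u_\phi$, and a one-parameter subgroup of $\Theta$ would fix $\mu$.
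So there is $\varphi\in C_c^\infty(\R^n,\R^{n+1})$ such that $U=u_\varphi$ is a chart near $e$.

\begin{lem}\label{lem:pde}
If $\mu$ is regular and $F$ does not preserve $d$, then there is a non-zero admissible operator.
\end{lem}

\begin{proof}
We claim that no $u_\psi$ with $\psi\in C_c^\infty$ has both zero differential and positive definite Hessian at $e$.
Suppose that one has.
Then $Q=u_\psi\circ U^{-1}$ has positive definite Hessian on a closed ball $D$ in the chart, of radius $\varepsilon$ about $U(e)$.
Let $O$ be the neighbourhood of $e$ corresponding to the interior of $D$.
Take $F_k$ from Lemma \ref{lem:collapse}, induced by $f_k$, and put $g_k=U\circ F_k=u_{\varphi\circ f_k}$.
Wherever $F_k\in O$, we have $g_k\in D$ and $u_{\psi\circ f_k}=Q(g_k)$.

We select a point where $F_k$ leaves $O$ at almost the largest scale, in the manner of the rescaling lemma of \citet{zal}.
By (\ref{eq:boundary}), the closed subset
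$$
B_k=\{(a,b)\,;\,a\le1,\ F_k(a,b)\notin O\}
$$
of $\Theta$ contains a point $(a_k',b_k')$ with $|b_k'|\le1$.
The function $a^{1/4}-|b-b_k'|$ attains a positive maximum on $B_k$, at $(a_k,b_k)$ say.
Then $|b_k|\le2$, and $a_k\to0$ because $F_k\to e$ locally uniformly.

Put $t_k=a_k(1+a_k^{1/4})$.
Considering the cases $t\le2a_k$ and $t\ge2a_k$, we see that $t^{1/4}-a_k^{1/4}\ge c_1t^{1/2}$ for $t_k\le t\le1$, with an absolute constant $c_1>0$.
Let $t_*$ be small and independent of $k$.
For $t_k\le t\le t_*$ we have $t^{2/3}<c_1t^{1/2}$, so by maximality the box
$$
\{t\le a\le t^{2/3},\ |b-b_k|\le t^{2/3}\}
$$
does not meet $B_k$.
After left translation by $(t,b_k)^{-1}$, Lemma \ref{lem:estimate} applies with $R=t^{-1/3}$.
It gives $|g_k(t',b_k)-g_k(t,b_k)|\le Ct^{\kappa/3}$ for $t\le t'\le2t$, with $C$ independent of $k$.
Summing a geometric series, and taking $t_*$ small enough, we obtain
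$$
|g_k(t_*,b_k)-g_k(t_k,b_k)|\le Ct_*^{\kappa/3}\le\varepsilon/2.
$$
Now $g_k(t_*,b_k)\to U(e)$ and $F_k(t_k,b_k)\in O$.
So $F_k(t_k,b_k)$ eventually lies in a fixed compact subset of $O$.
But $d((t_k,b_k),(a_k,b_k))\to0$, and $F_k$ does not increase $d$.
Hence $F_k(a_k,b_k)\in O$ for large $k$.
This contradiction proves the claim.

The Hessians at $e$ of those $u_\psi$ with $du_\psi(e)=0$ thus form a linear space missing the open cone of positive definite matrices.
By separation, this space is orthogonal to some positive semidefinite $N\ne0$.
Then $\sum N_{ij}\partial_i\partial_ju_\phi(e)$ is a linear function of $du_\phi(e)$, which gives the required operator.
\end{proof}

\noindent [Uniqueness]
It remains to determine $f$ when a non-zero admissible operator exists.

\begin{lem}\label{lem:unique}
Let $L\ne0$ be admissible.

{\rm(i)} No $\zeta\ne0$ satisfies both $N\zeta=0$ and $c\cdot\zeta=0$.
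In particular, $\dim\ker N\le1$.

{\rm(ii)} Every admissible operator is a multiple of $L$.
\end{lem}

\begin{proof}
By bounded approximation, $Lu_T=0$ in the sense of distributions for every bounded Borel $T$.
In particular, $L$ annihilates $e^{i\xi\cdot b}y(a\xi)$, where $y$ is the characteristic function of $\mu$.

(i) Suppose that $\zeta=(\zeta_0,\xi)$ is such a vector.
If $\xi=0$, then $N_{00}=c_0=0$.
If $\xi\ne0$, then $w(a)=e^{-i\zeta_0a}y(a\xi)$ satisfies
$$
N_{00}w''+c_0w'/a=0,\qquad w(0)=1,\qquad w(\infty)=0.
$$
No function $C_1+C_2a^r$ or $C_1+C_2\log a$ has these limits, so again $N_{00}=c_0=0$.
Since $N$ is semidefinite, $L$ then contains no derivative in $a$.
So the product of $y$ and a non-zero polynomial vanishes identically, which is impossible near the origin.

(ii) Let $\tilde L\ne0$ be admissible, with matrix $\tilde N$.
Suppose first that $N_{00}=\tilde N_{00}=0$.
By (i), the two matrices have the same one-dimensional kernel.
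For the largest $r$ such that $N-r\tilde N$ is positive semidefinite, the kernel of this matrix is larger.
So $L-r\tilde L=0$ by (i).

Otherwise one of the two equations shows that $y$ is smooth along each open ray.
With $\mathcal E=\xi\cdot\nabla$, the equation given by $L$ reads
$$
(A_0\mathcal E^2+A_1\mathcal E+A_2)y=0.
$$
Here $A_j$ is a polynomial in $\xi$ of degree at most $j$.
Its part of degree $j$ is the coefficient of $r^{2-j}$ in $q(r,i\xi)$, where $q$ is the quadratic form of $N$.
Take this equation and the one for $\tilde L$, and apply $\mathcal E$ to both.
This gives four linear equations for $(y,\mathcal Ey,\mathcal E^2y,\mathcal E^3y)$.
Their determinant is a polynomial in $\xi$, and it vanishes identically because $y\ne0$ near the origin.
Its part of degree four is, up to sign, the Sylvester resultant in $r$ of $q(r,i\xi)$ and $\tilde q(r,i\xi)$.

At least one of these two polynomials has a non-zero constant coefficient of $r^2$.
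Hence $q$ and $\tilde q$ have a common factor over $\C$.
A real semidefinite quadratic form with a linear factor $l$ is a multiple of $l\bar l$.
So $N$ and $\tilde N$ are proportional, and by (i) so are $L$ and $\tilde L$.
\end{proof}

The next proof begins with the computation by which \citet{fug} and \citet{ish} characterized harmonic morphisms.

\begin{lem}\label{lem:final}
If there is a non-zero admissible operator, then either $f$ is injective outside a null set, or $n=1$, $\mu$ is Cauchy, and $f$ or $-f$ is the boundary function of an inner function.
\end{lem}

\begin{proof}
By Lemma \ref{lem:unique}(i), $L=\sum Z_i^2+Z_0$ for smooth vector fields $Z_0,Z_1,\ldots$ which span every tangent space.
Such an operator is hypoelliptic \citep{hor}, so every $u_T$ is smooth.
If $N$ is invertible, then $L$ is elliptic with analytic coefficients, and every $u_T$ is real analytic.
The map $F$ is continuous, the left translates of $U$ are charts, and $U\circ\tau\circ F=u_{\varphi\circ\tau\circ f}$.
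Hence $F$ is smooth, and it is real analytic if $N$ is invertible.

Write $F=(\alpha,\beta)$, and let $F'$ be its Jacobian matrix.
Expand $L(u_\phi\circ F)(\theta)=0$ by the chain rule.
This gives a relation satisfied by all $u_\phi$ at $F(\theta)$, with second-order coefficients $F'NF'^{\top}$ and first-order coefficients $LF$.
It defines an admissible operator, so Lemma \ref{lem:unique}(ii) gives a function $\lambda\ge0$ with
\begin{equation}
F'NF'^{\top}=\lambda N,\qquad LF=\lambda c/\alpha. \label{eq:morph}
\end{equation}
Using (\ref{eq:change}) and multiplying $L$ by a constant, we reduce to three cases.

\emph{Case 1: $N$ is the identity.}
By (\ref{eq:boundary}), $F$ is not constant, so it is conformal on some ball.
If $n\ge2$, Liouville's theorem shows that it agrees there with a M\"obius transformation $M$ of $\R^{n+1}\cup\{\infty\}$.
By analyticity it agrees with $M$ on $\Theta$.
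Then $(0,f(b))=M(0,b)$ a.e., and $f$ is injective outside a null set.

If $n=1$, then $\beta+i\alpha$ is holomorphic or antiholomorphic in $b+ia$ on that ball, and hence on $\Theta$.
So $F$ is harmonic, and the second equation in (\ref{eq:morph}) becomes $F'c/a=\lambda c/\alpha$.
If $c\ne0$, taking norms gives $\lambda^{1/2}=\alpha/a$ wherever $\lambda>0$.
This is equality in the Schwarz--Pick lemma, so $F$ is a hyperbolic isometry and $f$ is a.e.\ a M\"obius transformation.
If $c=0$, then $e^{i\xi b}y(a\xi)$ is bounded and harmonic, so $y(\xi)=e^{-|\xi|}$.
One of $\pm\beta+i\alpha$ is a holomorphic self-map of the upper half-plane.
By Fatou's theorem and (\ref{eq:boundary}), its boundary function is $\pm f$.

\emph{Case 2: $N=\mathrm{diag}(0,1,\ldots,1)$.}
The $(0,0)$ entry of the first equation in (\ref{eq:morph}) shows that $\alpha$ depends only on $a$.
Since $c_0\ne0$, the second equation gives $\lambda=\alpha\,\partial_0\alpha/a$, which also depends only on $a$.
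For fixed $a$, the Jacobian matrix of $\beta(a,\cdot)$ is thus everywhere the same scalar times an orthogonal matrix.
So $\beta(a,\cdot)$ is affine, and by (\ref{eq:boundary}) $f$ is a.e.\ affine.
This affine map is invertible because $f\cdot\mu$ has a density.

\emph{Case 3: $N=\mathrm{diag}(1,\ldots,1,0)$.}
The $(n,n)$ entry shows that $\beta_n=\omega(b_n)$ for a smooth function $\omega$.
Since $c_n\ne0$, the second equation gives $\lambda=\omega'(b_n)\alpha/a$.
By (\ref{eq:boundary}), the last coordinate of $f(b)$ is $\omega(b_n)$ a.e., so
$$
\omega(b_n+aX_n)\stackrel{\rm d}{=}\omega(b_n)+\alpha X_n .
$$
Hence $\alpha$ depends only on $(a,b_n)$, and tends to zero with $a$.
The $(0,0)$ entry now reads $(\partial_0\alpha)^2=\omega'(b_n)\alpha/a$.
As $\alpha>0$, integration from $a=0$ gives $\omega'>0$ and $\alpha=\omega'(b_n)a$, so that $\lambda=\omega'(b_n)^2$.
The entries $(0,i)$ show that $\beta$ does not depend on $a$, and thus $f=\beta$ a.e.
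The remaining entries show that, for fixed $b_n$, the first $n-1$ coordinates of $\beta$ form a similarity of $\R^{n-1}$.
Since $\omega$ is strictly increasing, $\beta$ is injective.
\end{proof}

Now let $\mu$ be regular and let $f$ be non-affine.
If $F$ preserves $d$, the theorem follows from Lemma \ref{lem:iso}.
If it does not, then $f$ is not injective outside any null set, and the theorem follows from Lemmas \ref{lem:pde} and \ref{lem:final}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Lines, subspaces and dimensions are taken over $\K$.
The inverse image under $f$ of a null set is null, because every $f\cdot\mu_\theta$ has a density.

\medskip
\noindent [Restriction to subspaces]
Let $\mathcal A$ be the set of distributions of $AX+c$, where $A$ is now allowed to be singular.
It is weakly closed, because tightness forces $A$ and $c$ to be bounded.

\begin{lem}\label{lem:restrict}
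Let $1\le k<p$ and $X'=(X_1,\ldots,X_k)^{\top}$.
For almost every $(W,b)\in\K^{p\times k}\times\K^p$, the map $f_{W,b}(s)=f(Ws+b)$ sends the distribution of $aX'+t$ into $\mathcal A$ for all $a>0$ and $t\in\K^k$.
All these images are absolutely continuous distributions on one affine subspace $\Pi=\Pi(W,b)$.
\end{lem}

\begin{proof}
Fix $W$, and take invertible matrices $A_j$ converging to $(W\ \,0)$.
For bounded Borel $T$, we have $\E\,T(A_jX+b)\to\E\,T(WX'+b)$ in $L^1_{\rm loc}(db)$.
As in Lemma \ref{lem:basic}(iii), it follows that the distribution of $f(WX'+b)$ is in $\mathcal A$ for almost every $b$.
Apply this to $(aW,b+Wt)$ and use Fubini's theorem.
For almost every $(W,b)$, the first assertion then holds for almost all $(a,t)$.
It holds for all $(a,t)$ because the image depends continuously on $(a,t)$ in total variation.

The distribution of $AX+c$ is absolutely continuous on $c+A\K^p$, and two such distributions with different subspaces are mutually singular.
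So the same continuity makes the subspace independent of $(a,t)$.
\end{proof}

In particular, $f_{W,b}(s)\in\Pi$ for almost every $s$, and null subsets of $\Pi$ have null inverse images under $f_{W,b}$.

\medskip
\noindent [Collinearity]
We show that there is a set $B$ of positive measure such that
\begin{equation}
\begin{gathered}
f(x),\ f(y),\ f(x+t(y-x))\mbox{ are collinear}\\
\mbox{for almost every }(x,y,t)\in B\times\K^p\times\K.
\end{gathered} \label{eq:col}
\end{equation}

Assume (a), and take $k=1$.
It suffices to prove that $\dim\Pi\le1$, for then (\ref{eq:col}) holds with $B=\K^p$.
For a row vector $\xi$, we have $\xi(AX+c)\stackrel{\rm d}{=}|\xi A|X_1+\xi c$.
So if $\xi$ is not constant on $\Pi$, then $\xi f_{W,b}$ preserves the location-scale family of $X_1$.
Unless $\K=\R$ and $X_1$ is Cauchy, Theorem \ref{thm:one} shows that $f_{W,b}$ agrees a.e.\ with a map which is smooth outside a finite set.
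The image of that map meets any subspace of dimension at least two in a null set, so $\dim\Pi\le1$.

In the remaining case, scale $X_1$ to be standard Cauchy, and suppose that $\dim\Pi\ge2$.
Then there is a circle, centred at zero, of row vectors $\xi$ which are not constant on $\Pi$.
Regard the map $F_\xi$ induced by $\xi f_{W,b}$ as a self-map of the upper half-plane.
The Laplacian is admissible for $X_1$.
So by Case 1 of Lemma \ref{lem:final}, $F_\xi$ is non-constant and is either holomorphic or antiholomorphic.
It depends pointwise continuously on $\xi$, and so by Montel's theorem each alternative holds on a closed subset of the circle.
The two subsets are disjoint, and they are exchanged by $\xi\mapsto-\xi$ because $F_{-\xi}=-\overline{F_\xi}$.
This contradicts the connectedness of the circle.

Assume (b), let $f$ be injective on $B$, and take $k=p-1$.
Fix $W$ of full rank.
Consider the parallel hyperplanes $P=b+W\K^{p-1}$ to which Lemma \ref{lem:restrict} applies with $\Pi=\K^p$, and which meet $B$ in a set of positive measure in $P$.
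Their images $f(B\cap P)$ are disjoint Borel sets of positive measure, so there are only countably many of them.
Thus, for almost every $(W,b)$, either $B\cap P$ is null in $P$ or $\Pi$ is a proper subspace.

Put $x_i=Ws_i+b$ for $i=1,\ldots,p$.
For affinely independent $s_1,\ldots,s_p$, the map $(W,b)\mapsto(x_1,\ldots,x_p)$ is a linear bijection.
By Fubini's theorem, the $p+1$ points
$$
f(x_1),\ \ldots,\ f(x_p),\ f(x_1+t(x_2-x_1))
$$
are therefore affinely dependent for almost all $(x_1,\ldots,x_p,t)$ with $x_1\in B$.
If the first two and the last were not collinear, then all $p+1$ would be independent for almost all $x_3,\ldots,x_p$, since proper subspaces have null inverse images.
This proves (\ref{eq:col}).

\medskip
\noindent [The form of the map]
We prove the almost-everywhere form of the fundamental theorem of projective geometry that we need.
Choose $p+1$ points $x\in B$ at each of which (\ref{eq:col}) holds for almost all $(y,t)$.
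We can choose them so that both they and their images are affinely independent.
Take projective coordinates in the source and in the target in which these points are the origin and the points at infinity on the $p$ axes.

Collinearity with the point at infinity on the $i$th axis shows that $f_j$ is a.e.\ independent of $x_i$ for $j\ne i$.
So $f(x)=(f_1(x_1),\ldots,f_p(x_p))$ a.e., with $f_i\ne0$ a.e.
Collinearity with the origin shows that $f_i(tx_i)/f_i(x_i)$ is a.e.\ independent of $i$.
As $p\ge2$, this ratio is a function $\chi(t)$ of $t$ alone.
By symmetry of $f_i(ts)$ in $t$ and $s$, each $f_i$ is a.e.\ a non-zero multiple of $\chi$, and $\chi(ts)=\chi(t)\chi(s)$ a.e.
A measurable function with this property agrees a.e.\ with a continuous homomorphism of $\K\setminus\{0\}$ \citep[Appendix B]{zim}.
We may therefore take $\chi$ to be a smooth homomorphism.
It is not locally constant, since null sets have null inverse images.

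By (\ref{eq:col}), there is a line which is mapped a.e.\ into a line, and on which $x_1$ is non-constant and $x_2=rx_1+r'$ with $rr'\ne0$.
Putting $x_1=-r's/r$, we obtain
$$
C_1\chi(s)+C_2\chi(1-s)=C_3,\qquad s\ne0,1,
$$
with $C_1C_2\ne0$.
Let $\partial$ be $d/ds$ in the real case and the Wirtinger derivative $\partial/\partial s$ in the complex case.
After conjugating $f$ if necessary, we have $\partial\chi(s)=u\chi(s)/s$ with a constant $u\ne0$.
Applying $\partial$ to the last display shows that the homomorphism $\chi(t)/t$ has the same value at all the points $t=s/(1-s)$.
Hence $\chi(t)=t$, and $f$ or $\bar f$ is a.e.\ projective.

\medskip
\noindent [The distribution]
Suppose that $f$ is non-affine.
The affine group is the stabilizer of the hyperplane at infinity, and is transitive on the other hyperplanes.
So the non-affine projective maps form one double coset of the affine group, and so do their complex conjugates.
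Every map in the double coset of $f$ preserves the family.
In the conjugate case, a suitable product of two such maps is a non-affine projective map.
In both cases, therefore, every projective map preserves the family.

Finally, a distribution which charges no hyperplane, and all of whose projective images are affine images, belongs to the Cauchy family.
This is the theorem of \citet{km} for $\K=\R$, and Theorem 1 of \citet{kat} for $\K=\C$.
\end{proof}

\section{Relationships with existing families}

The spherical $t$-distribution on $\R^n$ with $\nu>0$ degrees of freedom has density proportional to $(1+|x|^2)^{-(n+\nu)/2}$, and is regular.
\citet{kat} observed that the real, complex and conformal Cauchy distributions are the cases $\nu=1$, $\nu=2$ and $\nu=n$.
Theorems \ref{thm:one} and \ref{thm:two} show that each value is singled out by the choice of scale parameter alone.
Together with the known closure of the three Cauchy families, they show that the family of distributions of $AX+b$ is preserved by a non-affine Borel map exactly in the following cases.
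\begin{center}
\begin{tabular}{lc}
\hline
Range of $A$ & Degrees of freedom\\
\hline
positive scalars & $\nu=n$\\
$\mathrm{GL}(n,\R)$ & $\nu=1$\\
$\mathrm{GL}(p,\C)$, where $n=2p$ & $\nu=2$\\
\hline
\end{tabular}
\end{center}
The normal distribution admits no such map for any of the three choices.
On the line, Theorem \ref{thm:one} also excludes the logistic, Laplace, exponential, Pareto and uniform families.

\citet{mcc} used the closure of the Cauchy family under $x\mapsto1/x$ to produce different configuration ancillaries for one model.
By the last assertion of Theorem \ref{thm:one}, no other location-scale family of densities on the line is carried into itself by a one-to-one non-affine change of the observations.

Two questions are not settled here.
The characterizations by a prescribed M\"obius or projective group need no density.
We assume a density throughout, and we do not know whether (R1) and (R2) can be removed from Theorem \ref{thm:one} for non-injective maps.
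Also, Theorem \ref{thm:two} does not cover a non-elliptical affine family together with a map which is injective on no set of positive measure.

\end{document}
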